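# A Short Proof for the Knapsack Problem with Chordal and Bounded Treewidth Conflict Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pferschy and Schauer proved that the knapsack problem with a conflict graph has a pseudopolynomial algorithm and a fully polynomial time approximation scheme (FPTAS) if the graph is chordal or has bounded treewidth. We give one short proof for both classes. The algorithm branches on a vertex, splits the remaining graph into components and stores its results. It is correct on every graph, and the graph class is needed only to choose the branching order and to count the subproblems. For $n$ items with positive integer profits of sum $P$, it takes $O(nP^2)$ time and $O(nP)$ space on both classes. For chordal graphs with $m$ edges this improves the original running time of $O((n+m)P^2)$.

## 1 Introduction

This paper deals with the *knapsack problem with conflict graph* (KCG). An instance consists of $n$ items with profits $p_j$ and weights $w_j\ge 0$, a capacity $c\ge 0$, and a graph $G=(V,E)$ with $m$ edges on the item set $V=\{1,\dots,n\}$. Adjacent items exclude each other. Writing $p(I)$ and $w(I)$ for the total profit and weight of a set $I$, the problem reads

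$$(KCG)\qquad \max\ \{\,p(I) : I\subseteq V \text{ is independent in } G,\ w(I)\le c\,\}.$$

As usual, profits are integers, arithmetic operations take unit time, and numbers take unit space. Items without positive profit can be discarded in linear time, so we assume $p_j\ge1$. Hence $P:=p(V)\ge n$. The graph need not be connected.

KCG contains the independent set problem and is therefore strongly $\mathcal{NP}$-hard. The main result of Pferschy and Schauer [11, Theorems 1–6] is that it can be solved

- in $O(nP^2)$ time and $O(nP)$ space if the treewidth of $G$ is bounded by a constant,
- in $O((n+m)P^2)$ time and $O((n+m)P)$ space if $G$ is chordal,

and that it has an FPTAS in both cases. We will prove all of these statements, with $O(nP^2)$ time and $O(nP)$ space for both classes. The only results we quote are the linear time constructions of a tree-decomposition and of a clique tree, from which [11] also starts. We do not revisit two supplements in [11], namely the hardness result for perfect graphs and the sketched reduction to $O(n+P\log n)$ space for bounded treewidth.

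The proof in [11] uses two dynamic programs. One works on a nice tree-decomposition and is verified for four types of nodes. The other works on a clique tree and is verified by two separator lemmas and a case analysis. Related dynamic programs were given by Okamoto et al. [10] for counting independent sets in chordal graphs, and by Chiarelli et al. [4] for fair allocation on both classes. Dallard et al. [5] cover both classes at once for the weighted independent set problem, by extending the standard dynamic program to bags of bounded independence number. KCG on further graph classes is treated in [12].

A dynamic program over bags records how a partial solution meets a bag, and one has to prove that partial solutions fit together where bags overlap. Our proof has no such step. Every subproblem is the original problem on an induced subgraph, without boundary conditions, and solutions are combined only across connected components. What remains is a short count, which gives one subproblem per vertex for chordal graphs and at most $2^k$ per vertex for treewidth $k$.

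The ingredients are known. Our two recurrences are the knapsack versions of the basic identities for the independence polynomial of Gutman and Harary [7], which Kadrawi et al. [9] evaluate in this way on trees. Storing solved subgraphs in a branching algorithm for independent sets goes back to Robson [13]. Closest in method are recursive conditioning (Darwiche [6]) and component caching (Bacchus et al. [1]), which attain bounds in terms of treewidth for probabilistic inference and model counting. Lemma 1 is a form of a standard property of elimination orderings (cf. [14]). What we add is a count that charges only for the *non-neighbors* of the branching vertex and thereby covers chordal graphs as well. We have not found this count, or the resulting bound for chordal conflict graphs, in the literature.

## 2 General Conflict Graphs

### 2.1 Definitions

Let $N(S)$ be the set of vertices with a neighbor in $S$, and let $N[v]=N(\{v\})\cup\{v\}$. We identify a vertex set with the subgraph it induces.

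For $X\subseteq V$, let $f_X(d)$ be the minimum weight of an independent subset of $X$ with profit exactly $d$, or $\infty$ if there is none. We keep $f_X$ as an array indexed by $d=0,\dots,p(X)$. In particular, $f_\emptyset$ has the single entry $0$.

An independent subset of $X$ either avoids a given vertex $v\in X$, or consists of $v$ and an independent subset of $X\setminus N[v]$. Thus

$$f_X(d)=\min\{\,f_{X\setminus\{v\}}(d),\ \ w_v+f_{X\setminus N[v]}(d-p_v)\,\}. \tag{1}$$

If $A$ and $X$ are disjoint and no edge joins them, independent subsets of the two can be chosen separately. Thus

$$f_{A\cup X}(d)=\min_{0\le e\le p(X)}\{\,f_A(d-e)+f_X(e)\,\}. \tag{2}$$

### 2.2 Algorithm AlgComp

The algorithm applies (1) to the largest vertex of each component and merges the components by (2). All calls share one store of solved components.

**Algorithm 1** AlgComp

```
AlgComp(Y):
    A := ∅
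    for each component X of Y:
        if X is not in the store:
            v := max X
            compute f_X by (1) from AlgComp(X \ {v}) and AlgComp(X \ N[v])
            put X and f_X into the store
        replace f_A by f_{A ∪ X} using (2), and A by A ∪ X
    return f_A
```

**Theorem 1** *For every conflict graph, AlgComp(V) returns $f_V$. The optimal value of KCG is the largest $d$ with $f_V(d)\le c$.*

**Proof:** By (1), (2) and induction on $|Y|$, AlgComp($Y$) returns $f_Y$. The second statement holds by the definition of $f_V$. □

## 3 Chordal Graphs and Graphs of Bounded Treewidth

### 3.1 Definitions

A *tree-decomposition* of $G$ is a tree $T$ whose nodes carry subsets of $V$, called *bags*, with two properties: the nodes whose bags contain a vertex $v$ form a nonempty subtree $T_v$, and $T_u$ meets $T_v$ whenever $u$ and $v$ are adjacent. For a constant $k$ we consider the following condition:

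$$\text{In every bag, each vertex is nonadjacent to at most } k \text{ of the other vertices.} \tag{3}$$

Both graph classes have such a decomposition.

- A graph has *treewidth* at most $k$ if it has a tree-decomposition with bags of size at most $k+1$. This decomposition satisfies (3), and for fixed $k$ one can be found in linear time [3].
- A graph is *chordal* if it has no induced cycle of length four or more. It then has a *clique tree*, a tree-decomposition whose bags are its maximal cliques, which can be found in $O(n+m)$ time [2]. (The trees of different components may be joined arbitrarily.) Here (3) holds with $k=0$.

Root $T$ anywhere. Let $t_v$ be the node of $T_v$ closest to the root, and let $B_v$ be its bag. Renumber the items such that

$$\operatorname{depth}(t_1)\ge \operatorname{depth}(t_2)\ge\dots\ge\operatorname{depth}(t_n). \tag{4}$$

This takes linear time by breadth-first search. The algorithm makes no further use of $T$.

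### 3.2 The Number of Subproblems

**Lemma 1** *Let $X$ be connected and $v=\max X$. Then every vertex $u>v$ with a neighbor in $X$ belongs to $B_v$.*

**Proof:** Since $X$ is connected, $\bigcup_{x\in X}T_x$ is a subtree of $T$, and by (4) its node closest to the root is $t_v$. The tree $T_u$ meets this subtree in some node $t$. Both $t_v$ and $t_u$ lie on the path from $t$ to the root, and $t_u$ is not deeper than $t_v$. So $t_v$ lies on the path from $t$ to $t_u$, which is contained in $T_u$. □

**Lemma 2** *Under (3) and (4), for every vertex $v$, AlgComp(V) stores at most $2^k$ sets with maximum $v$.*

**Proof:** For $0\le j\le n$ and $S\subseteq\{j+1,\dots,n\}$ put

$$R(j,S)=\{1,\dots,j\}\setminus N(S).$$

These are the items up to $j$ that remain available once $S$ is packed. Call every component of such a set a *piece*. A component of $R(j,S)$ with maximum $v$ is also a component of $R(v,S)$.

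*Every stored set is a piece.* The components of $V=R(n,\emptyset)$ are pieces. Suppose that the algorithm branches on a component $X$ of $R(v,S)$ with maximum $v$. Deleting $v$ from $R(v,S)$ leaves $R(v-1,S)$, and deleting $N[v]$ leaves $R(v-1,S\cup\{v\})$. Hence the components of $X\setminus\{v\}$ and of $X\setminus N[v]$ are pieces again.

*At most $2^k$ pieces have maximum $v$.* Let $X$ be a component of $R(v,S)$ containing $v$. Let $X'\supseteq X$ be the component of $R(v,S\cap B_v)$ containing $v$. By Lemma 1, no vertex of $S\setminus B_v$ has a neighbor in $X'$. So $X'\subseteq R(v,S)$, which gives $X'=X$. Thus $X$ is determined by $v$ and $S\cap B_v$. Since $v\notin N(S)$, the set $S\cap B_v$ consists of non-neighbors of $v$ in $B_v\setminus\{v\}$. By (3) there are at most $2^k$ such sets. □

**Theorem 2** *If the conflict graph is chordal or its treewidth is bounded by a constant, then the optimal value of KCG can be computed in $O(nP^2)$ time and $O(nP)$ space.*

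**Proof:** Number the items as in Section 3.1 and run AlgComp($V$), keeping the stored sets in $n$ lists according to their maximum. By Lemma 2, each list has constant length. Recall that $n\le P$.

*Time Complexity.* Each stored set causes two recursive calls, so there are $O(n)$ calls in total. Consider one call without its recursive calls. Finding the components and looking them up takes $O(n^2)$ time. For a component $X$, evaluating (1) and (2) takes $O(P\cdot p(X))$ time. The components are disjoint, so the whole call takes $O(P^2)$ time.

*Space Complexity.* There are $O(n)$ stored sets and at most $n+1$ active calls, each requiring $O(n+P)$ space. The graph and its decomposition occupy $O(n^2)$ space. □

**Remark.** For a chordal graph we have $k=0$, so the only piece with maximum $v$ is the component of $\{1,\dots,v\}$ containing $v$. If $G$ is a tree, these are its $n$ rooted subtrees, and AlgComp becomes the familiar recursion over children and grandchildren.

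## 4 Solution Sets

An optimal set of items is obtained by the usual backtracking, starting from $Y=V$ and the optimal value $d$.

Given $(Y,d)$, repeat the merges (2) for $Y$ and record the minimizers. Reading them backwards splits $d$ into profits $d_X$ for the components $X$ of $Y$ with $f_Y(d)=\sum_X f_X(d_X)$. The records take $O(nP)$ space and are then discarded. For each $X$, with $v=\max X$, recompute the two terms of (1) for $d_X$ from the store. If the first attains the minimum, continue with $(X\setminus\{v\},d_X)$. Otherwise pack $v$ and continue with $(X\setminus N[v],d_X-p_v)$.

Each vertex plays the role of $v$ at most once, so there are $O(n)$ steps of $O(P^2)$ time each. Hence the bounds of Theorem 2 also hold for computing an optimal set.

## 5 Approximation Results

It remains to apply the classical profit scaling of Ibarra and Kim [8].

**Theorem 3** *If the conflict graph is chordal or its treewidth is bounded by a constant, then KCG has an FPTAS. For $0<\varepsilon<1$, it finds a feasible set with at least $1-\varepsilon$ times the optimal profit in $O(n^5/\varepsilon^2)$ time.*

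**Proof:** Delete all items with $w_j>c$, which preserves both graph classes. If no item remains, return the empty set. Otherwise let $I^*$ be an optimal solution. Every single item is now feasible, so the largest profit satisfies $p_{\max}\le p(I^*)$.

Put $K=\varepsilon p_{\max}/n$ and $q_j=\lceil p_j/K\rceil$. The $q_j$ are positive integers with sum $O(n^2/\varepsilon)$. By Theorem 2 and Section 4, we find an optimal set $I$ for the profits $q_j$ in $O(n^5/\varepsilon^2)$ time. It is feasible for the given instance, and $p_j\le Kq_j\le p_j+K$ yields

$$p(I)\ \ge\ Kq(I)-nK\ \ge\ Kq(I^*)-\varepsilon p_{\max}\ \ge\ (1-\varepsilon)\,p(I^*). \qquad\square$$
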